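# Core Resistance from Route Overlap to the Limits of Certifiable Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Frozen encoders can be joined by a graph of learned connectors, but connector errors compound along a route. We determine how much independent noise retrieval can survive, for every finite graph and every pair of nodes, up to a polylogarithmic factor. The answer is a *core resistance* $\rho$, computable by peeling vertices. Our main theorem is a min–max relation for route overlap: the best exponential scale for the intersection of two independent routes lies between $c\rho/\log n$ and $C\rho\log^9n$. This extends the unpredictable paths of Benjamini, Pemantle and Peres from lattices to all finite networks. When $\rho\log^9n$ is small, averaging along the routes certifies retrieval for arbitrary invertible charts and arbitrary unbiased noise with two moments, in any dimension. When $\rho$ exceeds a constant times $\log n$ and no edge has relative noise above one, every decoder fails on a two-item gallery. Both statements extend to adversarially corrupted edges.

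## 1 Introduction

A connector graph carries a query from one frozen encoder to the gallery of another. CertBind (Cao et al., 2026) certifies the resulting retrieval decision when corrupted edges touch fewer than half of the declared routes. Its radius is calibrated from the worst clean route. It leaves open which routes to declare, and which graphs support retrieval when every connector is slightly wrong.

Neither connectivity nor effective resistance answers that question. Join $s$ to $t$ by $N$ disjoint routes of length $N$, with noise variance $N^{-1/2}$ on each edge. An adversary needs $N/2$ edges to reach half of the routes, and the effective resistance tends to zero. Yet Theorem 3 shows that reliable retrieval is impossible.

The relevant quantity is overlap. Regard noise variances as resistances, and let $r(\gamma\cap\gamma')$ be the total resistance of the edges shared by two routes. Averaging over a route law succeeds when $\mathbb E e^{r(\gamma\cap\gamma')}$ is close to one for independent $\gamma,\gamma'$. Thomson's principle minimizes the mean overlap on any graph. Controlling its exponential moment takes a special construction even in $\mathbb Z^3$.

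We give a construction for all graphs. A walker follows the electrical flow and, at every scale of the potential, makes occasional detours to hubs where its position is resampled. Each detour is another electrical flow and is treated recursively. This leads to three results.

1. **An overlap min–max theorem.** Core resistance determines the optimal exponential overlap scale up to logarithmic factors, and such factors are necessary in both directions. The routes can be sampled in polynomial time (Theorem 1, Section 8).
2. **Distribution-free certification.** Small core resistance gives a dimension-free top-$k$ certificate. When the whole graph lies in a core of small resistance, the minimax risk is $1+o(1)$ times the effective resistance (Theorem 2, Corollary 1).
3. **A converse for every decoder.** Large core resistance prevents retrieval, even for planar rotations with a known noise law (Theorem 3).

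## 2 Related Work

**Connector graphs.** Learned representations often agree up to a linear or orthogonal map (Roeder et al., 2021; Gupta et al., 2026). From Cao et al. (2026) we take the anchored chart model, the edge adversary and the margin test. We add independent noise on the clean edges and optimize the routes.

**Unpredictable paths.** Benjamini, Pemantle and Peres (1998) constructed paths in $\mathbb Z^3$ with exponential intersection tails. Häggström and Mossel (1998) refined the construction for subgraphs of $\mathbb Z^3$. Abbe et al. (2018) averaged group products along such paths to synchronize grids, and Garban and Spencer (2022) deduced continuous symmetry breaking. Our estimator is that of Abbe et al. The new part is the construction of routes on an arbitrary graph, together with a criterion for their existence. We know of no earlier criterion of this kind.

**Resistance and synchronization.** Effective resistance is the variance of least squares for additive measurements (Barooah and Hespanha, 2007), and it gives the Cramér–Rao bound for rotations (Boumal et al., 2014). Matching upper bounds are known for Gaussian noise on Erdős–Rényi graphs (Gao and Zhang, 2021). General-graph guarantees use a spectral gap (McRae and Boumal, 2024) or many short cycles (Lerman and Shi, 2022). Uniform resistance bounds also appear in clustering (Alev et al., 2018), percolation (Easo, Severo and Tassion, 2024) and the XY model (Disertori and Mihailescu, 2026).

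## 3 Setting, Threat Model, and Core Resistance

Let $G$ be a finite graph with at most $n$ edges, $n\ge2$, and distinct nodes $s,t$. Edge $e$ has resistance $r_e>0$, and $R_H$ denotes effective resistance in a subgraph $H$. A *route* is a simple path from $s$ to $t$. The letters $C,c$ denote positive absolute constants.

**Connectors.** Node $v$ has an unknown chart $Q_v\in GL_d(\mathbb R)$, and anchors fix $Q_t=I$. A query $q$ at $s$ has clean target $y^*=Q_s^{-1}q$. Each edge $e=uv$ carries a map in each direction, with
$$
T_{uv}=Q_v(I+\xi_{uv})Q_u^{-1},\qquad \mathbb E\xi_{uv}=0,\qquad (\mathbb E|\xi_{uv}x|^p)^{2/p}\le r_e|x|^2\quad\text{for all }x. \tag{1}
$$
Here $p\ge2$. The pairs $(\xi_{uv},\xi_{vu})$ are independent across edges and otherwise arbitrary. An adversary who sees everything may then replace the maps on at most $b$ edges. The decoder knows $G,r,p$ and $b$.

**Two graph parameters.** The *overlap scale* is
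$$
\Lambda=\inf\{x>0:\ \text{some law }\nu\text{ on routes has }\mathbb E_{\nu\otimes\nu}\,e^{r(\gamma\cap\gamma')/x}\le2\}.
$$
Call a subgraph $H\ni t$ *$M$-bounded* if $r_e\le M$ for all its edges and $R_H(v,t)\le M$ for all its vertices. By Rayleigh monotonicity, a union of such subgraphs is $M$-bounded. The largest is the *core* $G_M$. Define
$$
\rho=\rho(G)=\min\{M:s\in G_M\},\qquad \rho_b=\max_{|F|\le2b}\rho(G-F),
$$
where $F$ ranges over edge sets, and $\rho=\infty$ if $s$ and $t$ are disconnected.

The core is found by *peeling*. Delete the edges with $r_e>M$, then repeatedly delete a vertex whose current resistance to $t$ exceeds $M$. No part of $G_M$ is ever deleted, and what remains is $M$-bounded.

## 4 Node-Scale Hub Selection and Localization

Sections 4–6 construct the routes. Fix $M\ge\rho$. Put $K=\lceil C_0\log n\rceil$, with $C_0$ a large absolute constant, and
$$
\eta=\frac1{12(K+1)},\qquad \varepsilon=\Big(\frac{\eta}{40K}\Big)^2,\qquad \kappa=16K(K+1),\qquad \Delta_k=2^{-k}.
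$$
Restrict to $G_M$, divide all resistances by $3M$, and subdivide edges so that $r_e\le\varepsilon\Delta_K^2$. Subdivision preserves routes and overlaps. The new vertex set $V$ has size at most $2^{4K}$. Also $\sum_er_e\le n$, and $R(u,v)\le1$ for all $u,v$.

For $f:V\to\mathbb R$ and $e=xy$, write
$$
f_e=|f(x)-f(y)|,\qquad \mathcal E(f)=\sum_e\frac{f_e^2}{r_e},\qquad Lf(x)=\sum_{y\sim x}\frac{f(x)-f(y)}{r_{xy}}.
$$
For nonempty $Z$, let $\Gamma_Z$ be the Green kernel, so that $\Gamma_Z\mu$ vanishes on $Z$ and $L\Gamma_Z\mu=\mu$ off $Z$. The resistance bound gives $\Gamma_Z\le1$ and $\operatorname{osc}f:=\max f-\min f\le\mathcal E(f)^{1/2}$. Random walk means the walk with conductances $1/r_e$.

A *potential* is a function $w$ that vanishes somewhere and has $\mathcal E(w)\le1$. It satisfies $\operatorname{osc}w\le1$ and $w_e\le\sqrt\varepsilon\,\Delta_K$. For $0\le k\le K$, define
$$
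\mu_k(x)=\frac1{\Delta_k}\sum_{e=xy:\ w(x)>w(y)}\frac{w_e^2}{r_e}.
$$
This measure has total mass $\mathcal E(w)/\Delta_k$.

**Lemma 1 (Hubs).** *For every potential $w$ and $0\le k\le K$, there is a set $Z_k\supseteq\{w=0\}$ with these properties.*

1. *$\Gamma_{Z_k}\mu_k\le\varepsilon\Delta_k$ everywhere.*
2. *Every $z\in Z_k$ with $w(z)\ne0$ has mass $\sum_x\mu_k(x)\,\mathbb P_x(\text{the walk first hits }Z_k\text{ at }z)\ge\varepsilon\Delta_k/2$.*
3. *From any $x$, the walk reaches $\{|w-w(x)|\ge\eta\Delta_k\}$ strictly before $Z_k$ with probability at most $2^{-10K}$.*

**Proof.** Drop the index $k$ and put $m=\varepsilon\Delta$. We use local search as in facility location. Start from $Z=\{w=0\}$, with objective $\mu^\top\Gamma_Z\mu+m^2|Z|/2$.

If $\Gamma_Z\mu(v)>m$, add $v$ to $Z$. The first term falls by $(\Gamma_Z\mu(v))^2/\Gamma_Z(v,v)>m^2$. If some $z\in Z$ with $w(z)\neq0$ has mass $\beta<m/2$, remove it. The first term rises by $\beta^2\Gamma_{Z\setminus z}(z,z)<m^2/4$. Each move lowers the objective by at least $m^2/4$. So the search stops after $2^{O(K)}$ moves, with claims 1 and 2.

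On functions vanishing on $Z$, the operator $f\mapsto\Gamma_Z(\mu f)$ is self-adjoint for $\mathcal E$ and has $\ell^\infty$ norm at most $m$. Hence
$$
\sum_x\mu(x)f(x)^2\le\varepsilon\Delta\,\mathcal E(f)\qquad\text{whenever }f|_Z=0. \tag{2}
$$

Claim 3 follows by the method of Agmon (1982). Fix $x$. Let $\pi(v)$ be the probability, from $v$, of reaching the stated set strictly before $Z$. Put
$$
\omega=\frac1{4\sqrt\varepsilon\,\Delta},\qquad \chi=\exp\big(\omega(\eta\Delta-|w-w(x)|)_+\big)-1,\qquad f=\chi\pi .
$$
Since $\chi^2\pi L\pi=0$ at every vertex, summation by parts gives
$$
\mathcal E(f)=\sum_{e=uv}\pi(u)\pi(v)\chi_e^2/r_e .
$$
Let $u$ be the endpoint with larger $w$. As $\omega w_e\le1/4$, we have $\chi_e^2\le\frac43\omega^2w_e^2(\chi(u)+1)(\chi(v)+1)$. Moreover $\pi(\chi+1)\le f+1$, and $(f(u)+1)(f(v)+1)\le3(f(u)^2+1+f_e^2)$. Using (2),
$$
\mathcal E(f)\le4\omega^2\sum_e\frac{w_e^2}{r_e}\big(f(u)^2+1+f_e^2\big)\le4\omega^2\big(2\varepsilon\Delta^2\mathcal E(f)+1\big)=\tfrac12\mathcal E(f)+4\omega^2 .
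$$
Thus $f(x)\le3\omega$. Finally $\omega\eta\Delta=10K$ and $\omega\le120K(K+1)2^K$, so $\pi(x)\le3\omega/(e^{10K}-1)\le2^{-10K}$. ∎

## 5 Edge-Scale Flow Networks with Nested Detours

A *flow network* has finitely many states, arcs $a$ with flows $\Phi(a)$, and entry and exit flows at its states. Flow is conserved at each state, and the amount passing through is its *throughput*. States and arcs with no flow are discarded. The associated Markov chain chooses an outgoing arc, or the exit, in proportion to flow.

We use two standard facts, both proved by induction on the number of steps.

- **(F1)** Started from the entry flow, the chain uses arc $a$ at most $\Phi(a)$ times in expectation.
- **(F2)** The same bound holds if the chain starts in a set $S$, with each state weighted by its throughput, and stops on returning to $S$.

**Construction.** For a potential $w$, define $\mathcal N(w)$ recursively. It has a *base state* at each vertex, with entry flow $(Lw)_+$ and exit flow $(Lw)_-$. For each edge $e=xy$ with $w(x)>w(y)$, a *base arc* $x\to y$ crosses $e$ with flow $w_e/r_e$ and *cost* $w_e$.

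For each $0\le k\le K$ with $\Delta_k\le\operatorname{osc}w$, take $Z_k$ from Lemma 1 and add a *turning state* $(k,v)$ at each vertex. For $x\in Z_k$, add arcs $x\to(k,x)\to x$ with flow $\mu_k(x)$. For $\ell\in\mathbb Z$, let $\mu_{k\ell}$ be the restriction of $\mu_k$ to $\{\ell\le w/(\eta\Delta_k)<\ell+1\}$, and put
$$
D_{k\ell}=\{\ell-1\le w/(\eta\Delta_k)<\ell+2\}\setminus Z_k,\qquad u_{k\ell}=\Gamma_{V\setminus D_{k\ell}}\,\mu_{k\ell}.
$$
For each nonzero $u=u_{k\ell}$, insert copies of $\mathcal N(u)$ and $\mathcal N(-u)$, with costs multiplied by $\kappa$. Replace their entries and exits by arcs carrying the same flows:

- base state $x$ feeds the entry of $\mathcal N(u)$ at $x$;
- the exit of $\mathcal N(u)$ at $v$ feeds $(k,v)$;
- state $(k,v)$ feeds the entry of $\mathcal N(-u)$ at $v$;
- the exit of $\mathcal N(-u)$ at $x$ feeds base state $x$.

All connecting arcs stay at one vertex and cost nothing. Flow is conserved because $L(-u)=-Lu$.

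A passage from a base state through some $(k,v)$ and back to a base state is a *$k$-detour*. The flow starting $k$-detours at $x$ is exactly $\mu_k(x)$. Call $(k,v)$ a *hub* if $v\in Z_k$ and $w(v)\ne0$, and a *leak* if $v\notin Z_k$.

Lemma 1 gives
$$
0\le u_{k\ell}\le\varepsilon\Delta_k\le\varepsilon\operatorname{osc}w,\qquad \sum_\ell\mathcal E(u_{k\ell})\le\varepsilon\mathcal E(w),\qquad \operatorname{supp}u_{k\ell}\subseteq\operatorname{supp}w. \tag{3}
$$
So each $\pm u_{k\ell}$ is a potential, and the recursion ends. A *copy* means $\mathcal N(w)$ itself or any network nested in it.

For functions on edges, put $\langle f,g\rangle=\sum_er_ef(e)g(e)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle|f|,1\rangle$. For a function $f$ on arcs, let $\bar f(e)$ be its sum over the arcs crossing $e$.

**Lemma 2 (Accounting).** *The network $\mathcal N(w)$ has these properties.*

1. *Its nesting depth is at most $K$. At most $2^{K/2}$ arcs cross each edge, and its copies have at most $2^{9K}$ base states in total.*
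2. *For $f\ge0$,*
$$
\|\bar f\|^2\le\Big(1+\frac1K\Big)\sum_a\frac{f(a)^2\operatorname{cost}(a)}{\Phi(a)},\qquad\text{and}\qquad\|\bar\Phi\|^2\le\Big(1+\frac1K\Big)^2\mathcal E(w). \tag{4}
$$
3. *Each hub $(k,v)$ has throughput at least $\varepsilon\Delta_k/4$. The leaks of all copies have total throughput at most $1/K$.*
4. *Each half of a $k$-detour changes $w$ by at most $3\eta\Delta_k$.*

**Proof.** An edge has an endpoint in $D_{k\ell}$ for at most four values of $\ell$. By (3), it meets the supports of at most $(8(K+1))^i$ copies of depth $i$. The maximal depth $D$ satisfies $\varepsilon^{D-1}\ge2^{-K}$, and $8(K+1)\le\varepsilon^{-1/4}$. So an edge meets at most $16(K+1)2^{K/4}\le2^{K/2}$ supports. There are therefore at most $|V|2^{K/2}$ copies, which proves claim 1.

The same count gives
$$
\sum_{a\text{ crossing }e}\frac{\Phi(a)}{\operatorname{cost}(a)}\le\frac1{r_e}\sum_{i\ge0}\Big(\frac{8(K+1)}\kappa\Big)^i\le\frac{1+1/K}{r_e}.
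$$
Cauchy–Schwarz yields the first bound in (4). The second follows because, by (3),
$$
\sum_a\Phi(a)\operatorname{cost}(a)\le\mathcal E(w)\sum_{i\ge0}\big(2(K+1)\kappa\varepsilon\big)^i\le(1+1/K)\,\mathcal E(w).
$$

The exit flow of $\mathcal N(u_{k\ell})$ is the exit distribution from $D_{k\ell}$ of the random walk started from $\mu_{k\ell}|_{D_{k\ell}}$. By Lemma 1(3), the leaks $(k,\cdot)$ receive at most $2^{-9K}\mathcal E(w)$. Each hub loses at most this much of its mass in Lemma 1(2). The energies of all copies sum to at most $2$, so claim 3 follows.

In claim 4, the turning vertex either equals the base vertex or is adjacent to the corresponding $D_{k\ell}$. Since $w_e\le\eta\Delta_k$, the bound follows. ∎

A *run* is the chain started at any base state of a copy and followed until it exits that copy. Call a crossing arc *light* if $\Phi(a)<\Delta_K$. The next lemma says that a run spreads out, wherever it starts.

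**Lemma 3 (Spreading).** *Every run is almost surely finite. Its expected number of non-light crossings of $e$, before the first leak, is at most $g(e)+\tilde g(e)$, where*
$$
0\le g\le1,\qquad \|g\|^2\le CK^6,\qquad \|\tilde g\|_1\le CK^6 .
$$

**Proof.** Regard the copy as a network $\mathcal N(w)$ on its own, with its own costs. A *step* from a base state is a base arc, a whole detour, or the exit. Detours are finite by induction on depth. Let $\alpha(x)$ be the expected cost that a step from $x$ pays on base arcs of this copy. The step is a $k$-detour with probability $\alpha(x)/\Delta_k$, for each scale $k$ present.

*Drift.* Let $\psi$ be nondecreasing and 1-Lipschitz. By Lemma 2(4), detours contribute at most $6\eta(K+1)\alpha(x)=\alpha(x)/2$ to the expected change of $\psi(w)$. So this change is always at most $\alpha(x)/2$. It is at most $-\alpha(x)/2$ if $\psi$ has slope one along the base arcs leaving $x$.

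Taking $\psi$ to be the identity gives $\mathbb E\sum\alpha\le2\operatorname{osc}w$, summed over the steps. A state with $\alpha=0$ exits at once, so the run is finite.

Inductively, a run has expected total cost at most $4\operatorname{osc}w$. Indeed, each half of a $k$-detour then costs at most $4\kappa\varepsilon\Delta_k$ in expectation. A whole step therefore costs at most $(1+8(K+1)\kappa\varepsilon)\alpha(x)\le2\alpha(x)$ in expectation.

*Time to a hub.* For $-1\le k\le K$, let $\sigma_k$ be the first step that exits, or that is a $j$-detour with $j\le k$ turning at a hub or a leak. From every base state,
$$
\mathbb E\sum_{\text{steps}\,\le\,\sigma_k}\alpha\le6\Delta_k. \tag{5}
$$
If $\Delta_k>\operatorname{osc}w$, this was just proved. Otherwise call $x$ *far* if $|w(x)|>\Delta_k/2$. A $k$-detour from a far state cannot turn where $w=0$. Each far step is thus the step $\sigma_k$ with probability at least $\alpha(x)/\Delta_k$, so far steps contribute at most $\Delta_k$ to (5).

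Now let $\psi$ truncate to $[-\Delta_k,\Delta_k]$. Its total change is at least $-2\Delta_k$. By the drift bounds, the other steps contribute at most $4\Delta_k+\Delta_k$. This proves (5).

*Decomposition.* Let $\tau_k$ be the first time the run exits, meets a leak at any depth, or visits a hub $(j,\cdot)$ of this copy with $j\le k$. Then $\tau_K\le\dots\le\tau_{-1}$.

The expected cost before $\tau_K$ is at most $12\Delta_K$. A non-light crossing of $e$ costs at least $r_e\Delta_K$. This first piece therefore contributes at most $12$ in $\|\cdot\|_1$.

For $0\le k\le K$, the piece from $\tau_k$ to $\tau_{k-1}$ is empty unless it starts at a hub $(k,\cdot)$. It then completes one detour and continues from a base state. By (5) at index $k-1$, its expected cost is at most $25\Delta_k$, and it makes at most $13$ expected visits to hubs $(k,\cdot)$.

Apply (F2) to those hubs and use Lemma 2(3). The expected arc counts $f_k$ of the piece satisfy $f_k\le52\Phi/(\varepsilon\Delta_k)$. By (4),
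$$
\|\bar f_k\|^2\le2\cdot\frac{52}{\varepsilon\Delta_k}\cdot25\Delta_k\le CK^4 .
$$
Hence $f=\sum_k\bar f_k$ has $\|f\|^2\le CK^6$. Take $g=\min(f,1)$, and let $\tilde g$ be $(f-1)_+$ plus the contribution of the first piece. Since $(f-1)_+\le f^2$, the bounds hold. ∎

## 6 Path-Scale Overlap on Every Graph

**Theorem 1 (Overlap min–max).** *Let $s$ and $t$ be connected in $G$.*

1. *For every $M\ge\rho$, there is a law $\nu$ on routes in $G_M$ such that, whenever $0\le C\lambda M\log^9n<1$,*
$$
\mathbb E_{\nu\otimes\nu}\,e^{\lambda r(\gamma\cap\gamma')}\le1+\Big(1+\frac C{\log n}\Big)\frac{\lambda R_{G_M}(s,t)}{1-C\lambda M\log^9n}. \tag{6}
$$
2. *The overlap scale satisfies*
$$
\frac{\rho}{\log(8n^2)}\le\Lambda\le C\rho\log^9n .
$$

**Proof.** Use the normalization of Section 4. Let $w=\Gamma_{\{t\}}\delta_s$, so that $\mathcal E(w)=R(s,t)$. The chain of $\mathcal N(w)$ traces a walk from $s$ to $t$.

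Abort the chain at a leak, or as soon as its light crossings have total resistance above $1$. By (F1) and Lemma 2, the expected light resistance is at most $n2^{K/2}\Delta_K\le1/K$. The abort probability is thus at most $2/K$. Let $N(e)$ count the crossings of $e$ until exit or abort. Then $\mathbb EN\le\bar\Phi$.

*A bound for fixed weights.* Let $\mathcal G$ contain the functions $g$ of Lemma 3, one for each base state of each copy. Then $|\mathcal G|\le2^{9K}$.

At any moment, the remaining trajectory consists of at most $2K+1$ successive runs. Fix a function $0\le\varphi\le1$ on edges. Given the past, the expected contribution to $\langle N,\varphi\rangle$ of the latest crossing and all later ones is at most
$$
\beta(\varphi)=3+(2K+1)\Big(\max_{g\in\mathcal G}\langle g,\varphi\rangle+CK^6\Big).
$$
The term $3$ covers the latest crossing and all light crossings.

We now use the moment argument of Khas'minskii (1959). Expand $\langle N,\varphi\rangle^j$ over ordered times and repeatedly sum out the last time. This gives $\mathbb E\langle N,\varphi\rangle^j\le j!\,\beta(\varphi)^{j-1}\,\mathbb E\langle N,\varphi\rangle$. For $\lambda\beta(\varphi)<1$, it follows that
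$$
\mathbb Ee^{\lambda\langle N,\varphi\rangle}-1\le\frac{\lambda\,\mathbb E\langle N,\varphi\rangle}{1-\lambda\beta(\varphi)}. \tag{7}
$$

*The route law.* For $g\in\mathcal G$, Cauchy–Schwarz gives $\mathbb E\langle N,g\rangle\le\beta(g)\le CK^7$. By (7) with $\lambda=1/(2\beta(g))$,
$$
\mathbb P\big(\langle N,g\rangle>20K\beta(g)\big)\le2e^{-10K}.
$$
Call a trajectory *good* if it is not aborted and none of these events occurs. The probability $P$ of this is at least $1-3/K$. Let $\nu$ be the law of the loop erasure, conditioned on the trajectory being good.

Every route $\gamma'$ in the support of $\nu$ has $\langle g,\mathbf 1_{\gamma'}\rangle\le CK^8$ for all $g\in\mathcal G$. Hence $\beta(\mathbf 1_{\gamma'})\le CK^9$. Apply (7) again, with $\varphi=\mathbf 1_{\gamma'}$, and use $\mathbf 1_\gamma\le N$:
$$
\mathbb E_{\gamma\sim\nu}\,e^{\lambda r(\gamma\cap\gamma')}-1\le\frac{\lambda\langle\bar\Phi,\mathbf 1_{\gamma'}\rangle}{P\,(1-C\lambda K^9)} .
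$$
Average over $\gamma'$, using $\mathbb E\mathbf 1_{\gamma'}\le\bar\Phi/P$ and (4). Undoing the normalization proves (6). Taking $M=\rho$ and $\lambda=c/(\rho\log^9n)$ proves the upper bound on $\Lambda$.

*The lower bound.* Return to the original graph, and suppose $\mathbb E_{\nu\otimes\nu}e^{r(\gamma\cap\gamma')/x}\le2$. While some edge carries positive remaining $\nu$-mass below $1/(2n)$, discard all routes through it. At most half of the mass is discarded. Let $H$ be the union of the remaining routes.

For an edge $e$ of $H$, condition $\nu$ on the remaining routes through $e$. This law has density at most $2n$ with respect to $\nu$. By Jensen's inequality, its mean overlap is at most $x\log(8n^2)$.

That mean overlap is at least $r_e$. It also bounds $R_H(v,t)$ for each endpoint $v$ of $e$, because the route segments from $v$ to $t$ average to a unit flow with no larger energy. So $H$ is $x\log(8n^2)$-bounded, and it contains $s$. ∎

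**Design consequence.** Differentiating (6) at $\lambda=0$ shows that the mean overlap is within a factor $1+C/\log n$ of the electrical optimum in the core. Exponential tails cost almost nothing in the mean.

## 7 Query-Scale Certification and Its Converse

For a route law $\nu$, the *route average* is $\hat y=\sum_\gamma\nu(\gamma)T_\gamma q$, where $T_\gamma$ composes the maps along $\gamma$. The law from Theorem 1 depends only on the weighted graph and on $M$.

**Theorem 2 (Certified retrieval).** *Assume (1), with $M\ge\rho_b$ and $pM\log^9n\le c$.*

1. *If $b=0$, the route average is unbiased and*
$$
\mathbb E|\hat y-y^*|^2\le\Big(1+\frac C{\log n}+CM\log^9n\Big)R_{G_M}(s,t)\,|y^*|^2 .
$$
2. *For any $b$, any $\delta\in(0,1)$ and $|y^*|\le1$, some decoder returns $\hat y$ such that, with probability at least $1-\delta$,*
$$
|\hat y-y^*|\le\zeta:=C\big((n+1)^{2b}/\delta\big)^{1/p}\sqrt{pM}.
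$$
3. *For gallery vectors of norm at most one, certify the top $k$ when the $k$th and $(k+1)$st scores of $\hat y$ differ by more than $2\zeta$. The probability of a wrong certificate is at most $\delta$.*

**Proof.** First consider the uncorrupted maps. Expanding the products gives $\hat y-y^*=\sum_{S\ne\varnothing}Y_S$, where $Y_S$ collects the terms that contain exactly the noises on the edge set $S$. Routes are simple, so $Y_S$ has mean zero over each edge of $S$. Independence and Minkowski's inequality give
$$
\|Y_S\|_{L^p}\le\nu(S\subseteq\gamma)\,|y^*|\prod_{e\in S}\sqrt{r_e}.
$$

If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$ (Rio, 2009). The vector case follows from the scalar case by projecting on an independent Gaussian vector. Applying this one edge at a time gives
$$
\|\hat y-y^*\|_{L^p}^2\le\sum_{S\ne\varnothing}(p-1)^{|S|}\|Y_S\|_{L^p}^2\le\Big(\mathbb E_{\nu\otimes\nu}e^{(p-1)r(\gamma\cap\gamma')}-1\Big)|y^*|^2. \tag{8}
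$$
Claim 1 follows from (6) and the case $p=2$ of (8).

For each edge set $F$ with $|F|\le2b$, let $\hat y_F$ be the route average in the $M$-core of $G-F$. By (6), (8), Markov's inequality and a union bound, with probability at least $1-\delta$ the uncorrupted versions of all $\hat y_F$ lie within $\zeta/3$ of $y^*$.

Output $\hat y_F$ for any $F$ with $|F|\le b$ that passes the test
$$
|\hat y_F-\hat y_{F\cup F'}|\le2\zeta/3\qquad\text{for all }|F'|\le b .
$$
On the event above, the true corrupted set $F^*$ passes. For any passing $F$, the value $\hat y_F$ is within $2\zeta/3$ of $\hat y_{F\cup F^*}$, which is uncorrupted. This proves claim 2. Each score then moves by at most $\zeta$, which proves claim 3. ∎

**Corollary 1 (Exact minimax risk).** *Suppose $G$ is $M$-bounded, $n\to\infty$ and $M\log^9n\to0$. Let $b=0$, $p=2$ and $d\ge2$. Over all charts, nonzero queries and noise laws satisfying (1),*
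$$
\inf_{\hat y}\ \sup\ \frac{\mathbb E|\hat y-y^*|^2}{|y^*|^2}=(1+o(1))\,R_G(s,t).
$$

**Proof.** Theorem 2 gives the upper bound. Write $R=R_G(s,t)$, and let $h$ be the voltage with $h(s)=1$ and $h(t)=0$. Put $A=e_1e_2^\top$, $Q_v=I+\theta h(v)A$ and $q=e_2$. Let $\xi_{uv}=-\xi_{vu}$ be $A$ times an $N(0,r_e)$ variable.

Then $y^*=e_2-\theta e_1$, and the data reduce to one $N(\theta,R)$ observation. Under a centered Gaussian prior of variance $\sqrt R$, the Bayes risk is $R/(1+\sqrt R)$ and $\mathbb E|y^*|^2=1+\sqrt R$. Since $R\to0$, the lower bound follows. ∎

**Theorem 3 (Impossibility).** *Suppose $r_e\le1$ for all $e$ and $\rho_b\ge Cp\log n$. Take $d=2$ and the gallery $\{e_1,-e_1\}$. There is a known noise law satisfying (1), and a distribution of rotation charts, unit queries and corruptions of at most $b$ edges, under which every decoder selects the wrong top item with probability at least $3/16$.*

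We use three published inequalities. The XY model on a finite graph $H$ has density proportional to $\exp\sum_{e=uv}J_e\cos(\theta_u-\theta_v)$, with $J_e\ge0$. Write $\tau_H(x,y)=\mathbb E\cos(\theta_x-\theta_y)$.

- **Messager, Miracle-Solé and Pfister (1978).** After arbitrary phase shifts are inserted in the edge terms, $|\mathbb Ee^{i(\theta_x-\theta_y)}|\le\tau_H(x,y)$. See also the appendix of Garban and Spencer (2022).
- **Lieb (1980) and Rivasseau (1980).** If $H'\subseteq H$ contains $t$ but not $y$, then $\tau_H(t,y)\le\sum_x\tau_{H'}(t,x)\tau_H(x,y)$. The sum is over the vertices of $H'$ incident to an edge outside $H'$.
- **McBryan and Spencer (1977).** For every real function $f$, $\tau_H(x,t)\le\exp\big(f(t)-f(x)+\sum_eJ_e(\cosh f_e-1)\big)$.

**Proof of Theorem 3.** *Noise.* Identify $\mathbb R^2$ with $\mathbb C$. Put $J_e=J/r_e$, where $J=C_1p$. Let $\phi_{uv}=-\phi_{vu}$ have density proportional to $e^{J_e\cos\phi}$ on $[-\pi,\pi]$, and set
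$$
1+\xi_{uv}=e^{i\phi_{uv}}/\mathbb E\cos\phi_{uv}.
$$
Since $\|\phi_{uv}\|_{L^p}\le C\sqrt{p/J_e}$, condition (1) holds when $C_1$ is large.

*Decay under peeling.* In the McBryan–Spencer bound, take $f$ to be $1/(2J)$ times the potential of the unit current from $x$ to $t$. Then $f_e\le r_e\le1$, so $\cosh f_e-1\le f_e^2$. This gives
$$
\tau_H(x,t)\le e^{-R_H(x,t)/(4J)}. \tag{9}
$$
The bound also holds when $x$ and $t$ are disconnected, since both sides vanish.

For $v\notin\{s,t\}$, attach a pendant vertex $y$ to $s$. Apply the Lieb–Rivasseau inequality with $H'=H-v$, and let the pendant coupling tend to infinity. We obtain
$$
\tau_H(t,s)\le\tau_{H-v}(t,s)+\sum_{x\sim v}\tau_{H-v}(t,x). \tag{10}
$$
For $v=s$, the inequality gives (10) directly, without the first term.

Choose $F$ attaining $\rho_b$, and put $M=1+4J\log(5n)<\rho_b$. Peeling $G-F$ at level $M$ eventually removes $s$. When $v$ is removed from the current graph $H$, each neighbor $x$ has $R_{H-v}(x,t)\ge M-1$. Sum (10) over the removals. Each edge appears at most once, so (9) gives
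$$
\tau_{G-F}(t,s)\le ne^{-(M-1)/(4J)}=1/5 .
$$

*Two explanations of the data.* Give the charts $Q_v=e^{i\theta_v}$, $v\neq t$, independent uniform priors. Given the connectors on $G-F$, the posterior is an XY model with phase shifts. The posterior mean of $e^{i\theta_s}$ therefore has modulus at most $1/5$.

Take an independent uniform query $q=e^{i\vartheta}$. The correct item is determined by $\operatorname{sign}\cos(\vartheta-\theta_s)$. Let $B(\vartheta)$ be the posterior mean of this sign. The first harmonics carry the fraction $8/\pi^2$ of the energy of $\operatorname{sign}\cos$. Parseval's identity gives
$$
\mathbb EB^2\le1-8/\pi^2+1/25<1/4 .
$$
Two independent posterior samples $Q,Q'$ thus have different correct items with probability $(1-\mathbb EB^2)/2\ge3/8$.

Split $F$ into parts $F_1,F_2$ of size at most $b$. Generate the connectors on $F_1$ from $Q$, and those on $F_2$ from $Q'$. The resulting data are a valid sample for $Q$ with $F_2$ corrupted. They are also a valid sample for $Q'$ with $F_1$ corrupted. Choose the truth between these two by a fair coin. Every decoder errs with probability at least $3/16$. ∎

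**Design consequence.** Suppose $b=0$, $p=2$, and every connector has relative variance at most $\lambda\le1$. Compute $\rho$ with unit resistances. Retrieval succeeds for $\lambda\ll1/(\rho\log^9n)$ and fails for $\lambda\ge C\log n/\rho$. Up to logarithmic factors, no decoder tolerates more noise than averaging over routes chosen before the connectors are seen.

## 8 Computation, Route Planning, and the Need for Logarithms

Peeling computes each core in polynomial time. The network $\mathcal N(w)$ has $2^{O(K)}=n^{O(1)}$ states, and its hubs are found by the local search in Lemma 1. The functions in $\mathcal G$ are obtained from expected occupations of finite Markov chains.

Each arc has flow at most $2^K$. By (F1), a trajectory therefore has polynomial expected length, and it is good with probability at least $1/2$. So $\nu$ can be sampled with polynomially many arithmetic operations in expectation.

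**Proposition 1.** *There are arbitrarily large graphs with $n$ edges of unit resistance for which $\Lambda\le C\rho/\log n$. There are others for which $\Lambda\ge c\rho(\log n)^{1/5}$.*

**Proof.** For $N$ disjoint routes of even length $N$, a midpoint shows that $\rho\ge N/4$. The uniform law shows that $\Lambda\le N/\log N$.

For the second family, let $m=32^i$ and $h=m^{2/5}$, with $i\ge1$. Join $s$ to $t$ by $2^m$ strands of length $m2^m$. Arrange the strands in nested dyadic groups, with $2^k$ strands in a group of rank $k$.

For each $1\le k\le m$ and each interior height divisible by $2^k$, add one vertex per rank-$k$ group. Join it by *rank-$k$ edges* to the vertices of its two subgroups at that height. Rank-zero vertices are the strand vertices. There are at most $2m4^{m-k}$ rank-$k$ edges, and $\log n\asymp m$.

From a vertex of rank $k<m$, spread a unit flow evenly over its strands, advance at most $2^k$, and gather it again. This reaches $t$, or a vertex of rank $k+1$, with energy at most $4$. From rank $m$, one reaches $t$ with energy at most $m+1$. Resistance is a metric, so $\rho\le6m$.

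Fix any route law and write $X=|\gamma\cap\gamma'|$. Let $a_jm2^{m-j}$ be the expected number of rank-$j$ edges on a route. Cauchy–Schwarz gives $\mathbb EX\ge\frac m2\sum_ja_j^2$. If $\sum_ja_j>m/(4h)$, then $\mathbb EX\ge m^{6/5}/32$.

Otherwise, for $0\le k<m$, cut the graph into slabs of height $2^kh$. The expected fraction of slabs in whose interior the route uses an edge of rank above $k$ is at most $\beta_k=h\sum_{j>k}a_j2^{k-j}$. Note that $\sum_k\beta_k\le m/4$. Every other slab is crossed within one rank-$k$ group.

Let $P_k$ be the set of pairs of strand edges lying in one slab and one rank-$k$ group, with one edge in each half of the slab. These sets are disjoint, and $|P_k|=mh4^{m+k}/4$. A route contains at least $(1-\beta_k)mh2^{m+k}/4$ such pairs in expectation. By Cauchy–Schwarz,
$$
\mathbb EX^2\ge\sum_k(1-\beta_k)_+^2\,\frac{mh}4\ge\frac{m^2h}8 .
$$
Finally, $\mathbb Ee^{X/x}\le2$ forces $\mathbb EX\le x$ and $\mathbb EX^2\le2x^2$. In both cases $x\ge m^{6/5}/32$. ∎

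## 9 Scope and Open Questions

The best exponent in the upper bound on $\Lambda$ lies between $1/5$ and $9$, and we do not determine it. The constants are far from practical. Routes can be sampled efficiently, but the exact route average may have exponentially many terms, and we give no efficient way to evaluate it.

The retrieval theorems concern linear connectors that are available in both directions and have independent, unbiased errors. The converse assumes $r_e\le1$. With $b$ corruptions, a radius of order $\sqrt{pM}$ uses moments of order $p\gtrsim b\log n+\log(1/\delta)$. Theorem 1 needs none of these assumptions.

## 10 Conclusion

Effective resistance determines how small the mean overlap of routes can be. Core resistance determines, up to logarithmic factors, how small its exponential scale can be. The same parameter separates the connector graphs on which route averaging certifies retrieval from those on which every decoder fails.
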